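# Lower Bounds for Enumerating Skip-Sliding Window Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skip-sliding window (SSW) code demands a minimum cost in each of a series of windows of length $L$ spaced $J$ symbols apart. For binary codes with $L=\ell J$ and minimum window weight $W$, Wu, Tandon, Varshney, and Motani reduced enumeration to a matrix with at most $\min\{J+1,W+1\}^{\ell-1}$ rows. We prove two lower bounds with the same exponent.

The first is unconditional. Fix $\ell\ge2$ and let $W=t$ or $W=L-t$. For all but $O(t^{2\ell-1})$ skip lengths $J\ge t$, the smallest matrix whose powers enumerate the code has $(1+o(1))\,t^{\ell-1}/(\ell-1)!$ rows as $t\to\infty$. For $W=t$ and these $J$, the growth rate of the code has algebraic degree of the same size, so the bound holds for rational matrices that give only the capacity.

The second concerns all algorithms, for at most $K$ symbols with arbitrary integer costs in $[0,K]$. For every fixed $L>2J$, the optimal exponent of $K$ in the time needed to count codewords exactly is $\lceil L/J\rceil-1$, assuming the Strong Exponential Time Hypothesis.

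## I. Introduction

The size and capacity of a constrained code are usually computed from the adjacency matrix of a finite state machine (FSM). For the window constraints of simultaneous information and energy transfer, this matrix grows quickly with the window, and its size decides which codes can be analyzed.

Wu, Tandon, Varshney, and Motani [1] introduced *skip-sliding window* (SSW) codes, in which a window of length $L$ is checked once every $J$ symbols. For binary codes with $L=\ell J$ and minimum weight $W$, they grouped states by subblock weights. This gave a refined FSM with at most $\min\{J+1,W+1\}^{\ell-1}$ states, and a refined Goulden–Jackson system of comparable size. Later work on window constraints has provided capacity comparisons [2], efficient encoders [3], and enumerative coding [4].

This paper asks whether the exponent $\ell-1$ can be lowered. State bounds for labeled graphs, such as those for encoders in [5], do not answer the question. A matrix used for enumeration need not recognize the codewords and may have negative entries, and an algorithm need not use a matrix at all. We know of no earlier lower bound for SSW codes in either setting.

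Our contributions are the following.

1. Fix $\ell\ge2$, let $W\in\{t,L-t\}$, and put $N=\binom{t+\ell-1}{\ell-1}$. For all but $O(t^{2\ell-1})$ values of $J\ge t$, the shortest linear recurrence for the size of the binary code has order $(1-O(\frac{\log t}{t}))N$. For these $J$ and large $t$, the refined FSM of [1] is asymptotically optimal when $W=L-t$. When $W=t$, it can be shrunk by the factor $(\ell-1)!$ and no further.
2. For $W=t$ and the same $J$, the growth rate per subblock has algebraic degree equal to this order. No smaller rational matrix has it as an eigenvalue.
3. For fixed $L>2J$ and at most $K$ symbols with integer costs in $[0,K]$, codewords of length $n$ can be counted in time $\tilde O(n^2K^{\lceil L/J\rceil-1})$, whether or not $J$ divides $L$. Under the Strong Exponential Time Hypothesis (SETH), no algorithm has a smaller exponent of $K$, whatever its dependence on $n$.

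For the first two results we treat $J$ as a variable and set $J=-1$. The machines then have determinantal eigenvectors like those of the totally asymmetric exclusion process, and we adapt the ansatz in the form given by Golinelli and Mallick [6]. As they show for that process, different eigenvectors of this kind can share an eigenvalue. Our main step proves that such coincidences are rare here, using Zhang's theorem on points of small height [7].

Section II gives the definitions. Section III bounds the matrix size, Section IV bounds the running time, and Section V concludes.

## II. Skip-Sliding Window Codes and Their Order

**Definition 1** ([1]). Let each of $q$ symbols have a real cost, and let $L\ge J$. A sequence of length $L+(\nu-1)J$ is an $(L,J,E)_q$-SSW codeword if each of the $\nu$ windows of length $L$ starting at positions $1,J+1,2J+1,\dots$ has total cost at least $E$. When the symbols are bits, the cost is the Hamming weight, and $E=W$, we speak of the $(L,J,W)$-SSW code.

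Consider a binary code with $L=\ell J$, and cut sequences into *subblocks* of $J$ bits. Let $M_n$ be the number of $nJ$-bit prefixes of codewords. For $n\ge\ell$ this is the size of the code of length $nJ$. The *growth rate* is $\Lambda=\lim_n M_n^{1/n}=2^{JC}$, where $C$ is the noiseless capacity.

**Definition 2.** Let $\Phi(z)=\sum_{n\ge0}M_nz^{-n-1}$ be rational. The *order* $d$ of the sequence $(M_n)$, and of the code it counts, is the degree of the denominator of $\Phi$ in lowest terms.

By Kronecker's theorem, $d$ is the rank of the Hankel matrix $[M_{i+j}]_{i,j\ge0}$. It is also the least order of a linear recurrence for $(M_n)$.

Suppose that a complex $b\times b$ matrix $A$ enumerates the code, meaning that $M_n=\mathbf a^{\mathrm T}A^{n-\ell}\mathbf a'$ for some vectors $\mathbf a,\mathbf a'$ and all $n\ge\ell$. Then the denominator of $\Phi$ divides $z^\ell\det(zI-A)$, so

$$b\ge d-\ell. \tag{1}$$

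If $A$ is rational and is only required to have $\Lambda$ as an eigenvalue, then $b$ is at least the degree of $\Lambda$ over $\mathbb Q$.

Throughout, $k=\ell-1$, $x_+=\max\{x,0\}$, $e_j$ is a unit vector, and $\mathbf 1$ is an all-ones vector.

## III. Lower Bound on Matrix Size

Fix $\ell\ge2$. Implied constants in this section depend only on $\ell$. For $J\ge t\ge2$, we call the $(\ell J,J,\ell J-t)$-SSW code *heavy* and the $(\ell J,J,t)$-SSW code *light*.

### A. Two Finite State Machines

Both machines have the state set

$$\mathcal S=\{s\in\mathbb Z^k:0\le s_1\le\dots\le s_k\le t\},\qquad |\mathcal S|=N=\binom{t+k}{k}.$$

We use the conventions $s_0=0$ and $s_\ell=t$, and describe each adjacency matrix $T$ by its action on functions $F$ on $\mathcal S$.

In the heavy machine, $s_j$ is the number of zeros in the last $j$ subblocks. Appending a subblock with $w$ zeros gives

$$(TF)(s)=\sum_{w=0}^{t-s_k}\binom Jw F(s_0+w,\dots,s_{k-1}+w). \tag{2}$$

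This is the refined FSM of [1] in other coordinates.

In the light machine, $s_j$ is the number of ones still owed to the window that ends $j$ subblocks from now. A subblock with $w$ ones is allowed if $w\ge s_1$, and it clears all debts if $w\ge t$. Hence

$$(TF)(s)=\sum_{w=s_1}^{t-1}\binom Jw F\big((s_2-w)_+,\dots,(s_\ell-w)_+\big)+R\,F(0), \tag{3}$$

where $R=\sum_{w\ge t}\binom Jw$. The refined FSM of [1] has $(t+1)^k$ states for this code.

Let $\mathbf o$ be the indicator vector of the state $0$. In both cases $M_n=\mathbf o^{\mathrm T}T^n\mathbf 1$, so $d\le N$. We use (2), (3), and this formula to define $T$ and $M_n$ for arbitrary complex values of $J$ and $R$. The first lemma uses the reversal symmetry of the constraint to turn eigenvectors into a lower bound on the order.

**Lemma 1.** *Suppose that $T$ has $D$ distinct eigenvalues, each with an eigenvector $F$ such that $F(0)\ne0$. Then $(M_n)$ has order at least $2D-N$.*

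*Proof.* Let $B(s,s')=1$ if $s_j+s'_{\ell-j}\le t$ for all $1\le j\le k$, and $B(s,s')=0$ otherwise. Then $B$ is symmetric and $B\mathbf o=\mathbf 1$. Relabeling its columns by the bijection $s'\mapsto(t-s'_{\ell-j})_j$ of $\mathcal S$ gives the incidence matrix of the coordinatewise order. So $B$ is invertible.

For the heavy machine, $(TB)(s,s')$ is the sum of $\binom Jw$ over those $w\ge0$ with

$$s_i+s'_{k-i}+w\le t\quad\text{for all }0\le i\le k.$$

For the light machine, it is $R$ plus the sum of $\binom Jw$ over those $0\le w<t$ with

$$s_i+s'_{\ell+1-i}\le t+w\quad\text{for all }1\le i\le\ell.$$

Both expressions are symmetric in $s$ and $s'$. Thus $TB=BT^{\mathrm T}$, and

$$M_{i+j}=(\mathbf o^{\mathrm T}T^i)\,B\,(\mathbf o^{\mathrm T}T^j)^{\mathrm T}.$$

The order is therefore the rank of the form $B$ on the span $\mathcal K$ of the vectors $\mathbf o^{\mathrm T}T^i$. Pairing these vectors with the given eigenvectors yields a Vandermonde matrix with columns scaled by the numbers $F(0)$, so $\dim\mathcal K\ge D$. The $B$-orthogonal complement of $\mathcal K$ has dimension $N-\dim\mathcal K$. Hence the rank is at least $2\dim\mathcal K-N$. ∎

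### B. Eigenvectors at $J=-1$

In this subsection and the next, set $J=-1$, so that $\binom Jw=(-1)^w$, and set $R=(-1)^t/2$. Let $m=t+\ell$. Let $p=\ell-1$ for the heavy machine and $p=\ell+1$ for the light machine.

**Definition 3.** A point $u\in(\mathbb C\setminus\{0,1\})^\ell$ with distinct coordinates is *admissible* if, for some $c$,

$$\prod_{i=1}^{\ell}u_i=-1\qquad\text{and}\qquad(1-u_i)^p=c\,u_i^m\ \text{ for all }i. \tag{4}$$

We write $\Pi(u)=\prod_i(1-u_i)$.

**Lemma 2.** *Every admissible $u$ gives an eigenvector $F$ of $T$ with $F(0)\ne0$, whose eigenvalue satisfies $\lambda^\ell\,\Pi(u)=(-1)^t$. There are finitely many admissible points, and their coordinates are algebraic.*

*Proof.* Regard $u$ as a column vector, with arithmetic done coordinatewise. Put

$$g=\frac{u}{1-u},\qquad G=\prod_ig_i=-\frac1{\Pi(u)},\qquad\mu=(-1)^kcG.$$

For integer arguments $x_j,y_j$ and a column $f$, define

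$$\Delta(x)=\det\big[u^{x_1},u^{x_2}g,\dots,u^{x_\ell}g^k\big],\qquad \Delta^*(f;y)=\det\big[f,u^{y_1},u^{y_2}g,\dots,u^{y_k}g^{k-1}\big].$$

The $g_i$ are distinct, so $\Delta(w\mathbf 1)=(-1)^w\Delta(0)\ne0$. Dividing row $i$ by $u_i^wg_i$ gives

$$\Delta(x)=(-1)^wG\,\Delta^*\big(u^{x_1-w}/g;\ x_2-w,\dots,x_\ell-w\big). \tag{5}$$

Moving the first column to the end gives

$$G\,\Delta^*\big(c\,u^{a}g^k;\ y\big)=\mu\,\Delta(y_1,\dots,y_k,a). \tag{6}$$

Finally,

$$\Delta(x)=\Delta(x+e_{j+1})\quad\text{whenever }x_j=x_{j+1}+1. \tag{7}$$

Indeed, since $(1-u)g=u$, the difference is a determinant in which columns $j$ and $j+1$ agree.

*Heavy machine.* Let $F(s)=\Delta(0,s_1,\dots,s_k)$, so that $F(0)\ne0$. By (5), the term of index $w$ in (2) is

$$G\,\Delta^*\big(u^{-w-1}-u^{-w};\ s_0,\dots,s_{k-1}\big).$$

The first columns telescope to $u^{s_k-t-1}-\mathbf 1$. The term $\mathbf 1$ equals the second column $u^{s_0}$ and can be dropped. By (4), $u^{-t-1}=cg^k$. Now (6) gives $TF=\mu F$.

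*Light machine.* Let $F(s)=\Delta(s_1,\dots,s_k,t)$. Fix $s$, and put $x^{(w)}=(\max\{s_j,w\})_{j=1}^{\ell}$ for $w\ge s_1$. The vector $x^{(w+1)}$ is obtained from $x^{(w)}$ by raising the initial run of entries equal to $w$. Repeated use of (7) therefore gives $\Delta(x^{(w+1)})=\Delta(x^{(w)}+e_1)$. By (4), $(1-u)/g=cu^tg^k$. So (5) and (6) give

$$\Delta(x^{(w)})-\Delta(x^{(w+1)})=\mu(-1)^wF\big((s_2-w)_+,\dots,(s_\ell-w)_+\big). \tag{8}$$

At $w=t$ the left side is $2\Delta(t\mathbf 1)\ne0$. Hence $F(0)\ne0$ and $\Delta(x^{(t)})=\mu RF(0)$. Adding (8) over $s_1\le w<t$ to this identity gives $F=\mu TF$.

Thus $\lambda=\mu$ in the heavy case and $\lambda=1/\mu$ in the light case. Multiplying the equations (4) gives $\Pi(u)^p=(-1)^mc^\ell$, so $\mu^\ell=(-1)^t\,\Pi(u)^{p-\ell}$. This proves $\lambda^\ell\,\Pi(u)=(-1)^t$ in both cases.

The eigenvalue $\lambda$ of the rational matrix $T$ now determines $\Pi(u)$ and $c$. So $c$ takes finitely many values, all algebraic, and each $u_i$ is a root of $(1-z)^p-cz^m$. ∎

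### C. Counting Distinct Eigenvalues

We first produce many admissible points by perturbing roots of unity.

**Lemma 3.** *There are at least $(1-O(\frac{\log m}{m}))\,\ell m^k$ admissible points.*

*Proof.* We may assume that $m$ is large. Let $\mathcal Z$ be the set of $\zeta\in\mathbb C^\ell$ with $\prod_i\zeta_i=-1$ and $\zeta_1^m=\dots=\zeta_\ell^m$. The $k$ ratios $\zeta_i/\zeta_1$, $i>1$, are arbitrary $m$th roots of unity, and they leave $\ell$ choices for $\zeta_1$. So $|\mathcal Z|=\ell m^k$.

Put $\delta=32p(\log m)/m$. Each ratio $\zeta_i/\zeta_j$, $i\ne j$, is uniformly distributed on the $m$th roots of unity. Also, $\mathcal Z$ is preserved when $\zeta_i$ is multiplied, and another coordinate is divided, by such a root. Hence all but a fraction $O(\delta)$ of $\mathcal Z$ satisfy $|1-\zeta_i|\ge\delta$ and $|\zeta_i-\zeta_j|\ge\delta$ for all $i\ne j$. Fix such a $\zeta$.

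For $z$ in the compact convex set $\{z\in\mathbb C^\ell:\sum_iz_i=0,\ |z_i|\le\delta/8\}$, put $u_i=\zeta_ie^{z_i}$. Then $|u_i-\zeta_i|\le\delta/4$, so the $u_i$ are distinct. Since $1-\zeta_i$ has nonnegative real part, $1-u_i$ avoids $(-\infty,0]$, and its principal logarithm has modulus at most $2\log m$. Therefore

$$z_i\longmapsto\frac pm\Big(\operatorname{Log}(1-u_i)-\frac1\ell\sum_j\operatorname{Log}(1-u_j)\Big)$$

maps the set continuously into itself. By Brouwer's theorem it has a fixed point. There $u_i^m/(1-u_i)^p$ does not depend on $i$, so $u$ is admissible. The fixed-point equation recovers $z$, and hence $\zeta$, from $u$. Different $\zeta$ thus give different $u$. ∎

To show that these points give different eigenvalues, we use the absolute logarithmic Weil height $h$ of a nonzero algebraic number. It satisfies

$$h(\alpha\beta)\le h(\alpha)+h(\beta),\qquad h(\pm\alpha^n)=|n|\,h(\alpha),\qquad h(1-\alpha)\le h(\alpha)+\log2.$$

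A *torsion coset* is a translate of a connected algebraic subgroup of $(\mathbb C^*)^n$ by a point of finite order. We need two published results.

* **Zhang's theorem** ([7]; see also [8, Thm. 4.2.2]). Let $\mathcal X\subseteq(\mathbb C^*)^n$ be a closed subvariety defined over $\overline{\mathbb Q}$. There are $\varepsilon>0$ and finitely many torsion cosets contained in $\mathcal X$ that cover every algebraic point of $\mathcal X$ whose coordinates all have height below $\varepsilon$.
* **Bézout's inequality** ([9, Prop. 2.3]). The intersection of an affine variety $\mathcal V$ with any number of hypersurfaces of degree at most $D$ has at most $(\deg\mathcal V)D^{\dim\mathcal V}$ irreducible components.

**Lemma 4.** *The function $\Pi$ takes at least $(1-O(\frac{\log t}{t}))N$ distinct values on admissible points.*

*Proof.* Call an admissible $u$ *ambiguous* if $\Pi(u)=\Pi(v)$ for some admissible $v$ that is not a permutation of $u$. We show that $O(m^{k-1})$ points are ambiguous. The claim then follows from Lemma 3 on dividing by $\ell!$, because $N\le m^k/k!$.

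For $\ell=2$, the value $\Pi(u)$ determines $u_1+u_2$, while $u_1u_2=-1$. So no point is ambiguous. Let $\ell\ge3$ and let $m$ be large.

*Admissible points have small height.* Let $H=\max_ih(u_i)$. From

$$\Big(\frac{u_i}{u_j}\Big)^m=\Big(\frac{1-u_i}{1-u_j}\Big)^p\qquad\text{and}\qquad u_i^\ell=-\prod_j\frac{u_i}{u_j}$$

we get $H\le\max_{i,j}h(u_i/u_j)\le\frac{2p}{m}(H+\log2)$. Hence $H=O(1/m)$.

Let $\mathcal H=\{u\in(\mathbb C^*)^\ell:\prod_iu_i=-1\}$ and

$$\mathcal X=\{(u,v)\in\mathcal H^2:\Pi(u)=\Pi(v)\}.$$

The variety $\mathcal X$ does not depend on $t$. By Zhang's theorem, every pair of admissible points in $\mathcal X$ lies in one of a fixed finite list of torsion cosets $\mathcal Y\subseteq\mathcal X$. The projection of $\mathcal Y$ to the first factor is a coset contained in $\mathcal H$. There are two cases.

*The projection is not all of $\mathcal H$.* Its closure in $\mathbb C^\ell$ is then a fixed variety $\mathcal V$ of dimension at most $k-1$. Intersect $\mathcal V$ with the hypersurfaces $(1-u_i)^pu_j^m=(1-u_j)^pu_i^m$, $i\ne j$. The admissible points of $\mathcal V$ form an open subset of this intersection, and that subset is finite by Lemma 2. They are therefore isolated points, and Bézout's inequality bounds their number by $O(m^{k-1})$.

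*The projection is $\mathcal H$.* The regular functions on $\mathcal Y$ form a Laurent polynomial ring, which has unique factorization. In this ring each $u_i$ and each $v_i$ is a constant times a monomial, and

$$\prod_i(1-u_i)=\prod_i(1-v_i). \tag{9}$$

Up to scaling, the only linear relation among the exponent vectors of $u_1,\dots,u_\ell$ is that they sum to zero. Since $\ell\ge3$, these vectors are nonzero and pairwise nonparallel.

If $\tau$ is a monomial with primitive exponent vector and $a\ne0$, then $1-\alpha\tau^a$ is a unit times $|a|$ irreducible factors of the form $\tau-\beta$. So the irreducible factors on the left of (9) have $\ell$ different directions, while each of the $\ell$ terms on the right supplies at most one direction. After reordering the $v_i$, the functions $1-u_i$ and $1-v_i$ therefore agree up to a unit. Comparing their roots in $\tau$ gives $v_i=u_i^{\pm1}$ on $\mathcal Y$. Since $\prod_iv_i=\prod_iu_i$, all the signs are equal.

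If the signs are positive, then $v$ is a permutation of $u$ throughout $\mathcal Y$. If they are negative, an admissible pair in $\mathcal Y$ would make both $u$ and $u^{-1}$ admissible. Comparing (4) for these two points shows that $u_i^{2m-p}$ does not depend on $i$. Thus all $|u_i|$ are equal, and so they equal $1$. By (4), all $|1-u_i|$ are equal as well. This puts $\ell\ge3$ distinct points on two different circles, which is impossible. So this case produces no ambiguous points. ∎

### D. Order and Algebraic Degree

We now return to positive skip lengths. The proof of part (b) is a resultant argument of the kind Cavachi [10] used for combinations of two coprime polynomials.

**Theorem 1.** *For each $\ell\ge2$ there is a constant $A_\ell$ such that, for every $t\ge2$, all but at most $A_\ell\,t^{2\ell-1}$ integers $J\ge t$ have the following properties.*

*(a) For both $W=t$ and $W=\ell J-t$, the order $d$ of the binary $(\ell J,J,W)$-SSW code satisfies*

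$$\Big(1-A_\ell\frac{\log t}{t}\Big)\binom{t+\ell-1}{\ell-1}\le d\le\binom{t+\ell-1}{\ell-1}.$$

*(b) For $W=t$, the growth rate $\Lambda=2^{JC}$ has degree exactly $d$ over $\mathbb Q$.*

*Proof.* (a) The upper bound was noted in Section III-A. By Lemmas 2 and 4, at $J=-1$ and $R=(-1)^t/2$ the hypothesis of Lemma 1 holds with $D\ge(1-O(\frac{\log t}t))N$. So the order $d_0$ at these values is at least $(1-O(\frac{\log t}t))N$.

For the light machine, the order does not depend on $R$. To see this, write $T=T_0+R\,\mathbf 1\mathbf o^{\mathrm T}$. Let $\Phi_0=\mathbf o^{\mathrm T}(zI-T_0)^{-1}\mathbf 1=P/Q$ in lowest terms, with $Q$ monic. Then $\deg P=\deg Q-1$, because $M_0=1$. The rank-one update formula gives

$$\Phi=\frac{\Phi_0}{1-R\Phi_0}=\frac{P}{Q-RP}, \tag{10}$$

which is again in lowest terms. We may therefore take $R=0$ when computing the order.

For either machine, $M_n$ is now a polynomial in $J$ of degree at most $nt$. The sequence obeys a recurrence of order $N$, so its Hankel matrix has the same rank as the top left $N\times N$ block. Some $d_0\times d_0$ minor of this block is nonzero at $J=-1$. That minor is a nonzero polynomial in $J$ of degree at most $2N^2t=O(t^{2\ell-1})$. Away from its roots, $d\ge d_0$.

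(b) Let $J\ge t$ be an integer, and give $R$ its true value. The polynomial $Q$ divides $\det(zI-T_0)$, so it has integer coefficients. So does $P=Q\Phi_0$. Put $\beta=(J+1)^t$. The row sums of $T_0$ are at most $\beta$, and $R\ge2^J-\beta$. After discarding $O(t^\ell\log t)$ further values of $J$, we may assume that $R>(6\beta)^N$.

The roots of $Q$ have modulus at most $\beta$. For $|z|\ge3\beta$, the series for $\Phi_0$ gives $|z\Phi_0(z)-1|\le\frac12$. Hence all $d-1$ roots of $P$ lie in the disc $|z|<3\beta$, and $|Q|\le6\beta|P|<R|P|$ on its boundary. By Rouché's theorem, exactly $d-1$ of the $d$ roots of $Q-RP$ lie in this disc.

Suppose that $Q-RP$ is reducible over $\mathbb Q$. Then it has a nonconstant monic integer factor whose roots $\alpha$ all lie in the disc. Since $P$ and $Q$ are coprime, each such root satisfies

$$0<|P(\alpha)|=\frac{|Q(\alpha)|}{R}\le\frac{(4\beta)^N}{R}<1.$$

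But $\prod_\alpha P(\alpha)$ is an integer, a contradiction. So $Q-RP$ is irreducible. By Pringsheim's theorem $\Lambda$ is a pole of $\Phi$, and by (10) it is a root of $Q-RP$. ∎

By (1), the smallest matrix that enumerates either code has $(1+o(1))\,t^{\ell-1}/(\ell-1)!$ rows for the skip lengths in Theorem 1. The machines (2) and (3) attain this size.

*Remark:* In part (b), reading several subblocks per step does not help. The other conjugates of $\Lambda$ have strictly smaller modulus, so every positive integer power of $\Lambda$ also has degree $d$.

## IV. Lower Bound on Running Time

The refined methods of [1] use only the number of subblocks of each weight, so they extend to arbitrary integer costs. We now show that their exponent is optimal among all algorithms at this level of generality.

Fix $L>2J$, where $J$ need not divide $L$. Put $\ell=\lceil L/J\rceil\ge3$ and $k=\ell-1$. An *instance of range $K$* consists of a list of $q\le K$ integer costs in $[0,K]$, with repetitions allowed, a threshold $E$, and a length $n$. The task is to count the $(L,J,E)_q$-SSW codewords of length $n$.

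### A. Equalities from Window Inequalities

Fix $r\ge5$ with $r\equiv1\pmod4$. Implied constants in this subsection depend on $L$, $J$, and $r$. An *item* is a cell $(a,i)$ of an array with $r$ rows and $\ell$ columns. Each item is given a set $\mathcal A_{a,i}$ of integer pairs in $[-X,X]\times[-Y,Y]$, where $X$ and $Y$ are positive integers.

**Definition 4.** A *selection* chooses a pair $(x_{a,i},y_{a,i})\in\mathcal A_{a,i}$ for every item. It is *consistent* if the pairs in each row sum to $(0,0)$ and $x_{a,i}$ does not depend on $a$.

A consistent selection subjects one vector $x$ to $r$ separate tests. An SSW code offers only inequalities, and it has the same alphabet at every position. The next lemma overcomes both obstacles by an alternating sum, a discrete analogue of the iterated residues used for hyperplane arrangements [11].

**Lemma 5.** *The number of consistent selections is a fixed rational linear combination of the answers to $O(1)$ instances of range $O(XY)$ and length $n=L+(r-1)\ell J$. These instances can be built in time $\tilde O(XY)$.*

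*Proof.* A word of length $n$ has $\nu=(r-1)\ell+1$ windows.

*Step 1: an ordered basis.* Identify sets of items with their indicator vectors in $\mathbb R^r\otimes\mathbb R^\ell$. A *transversal* is a set with one item in each column. Let $\alpha_a=e_{a+1}-e_a$ and $\omega_i=e_1+\dots+e_i$. List $\nu$ independent vectors $f_1,\dots,f_\nu$ in the following order:

1. the $r$ rows $e_a\otimes\mathbf 1$;
2. for $a=1,\dots,r-1$, the vector $\alpha_a\otimes\omega_1$ if $a$ is odd and $\alpha_a\otimes\omega_2$ if $a$ is even;
3. the remaining vectors $\alpha_a\otimes\omega_i$ with $a<r$ and $i<\ell$, in lexicographic order of $(i,a)$.

A transversal $S$ whose item in column $i$ lies in row $a(i)$ equals $e_1\otimes\mathbf 1+\sum_i(e_{a(i)}-e_1)\otimes e_i$. It is therefore an integer combination $\sum_jc_jf_j$. Its *level* is the largest $j$ with $c_j\ne0$, and its *sign* is the sign of that $c_j$. The transversals of level at most $r$ are exactly the rows.

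*Step 2: the costs.* Let $\xi$ be a sufficiently large integer constant. Put $\varepsilon_j=\xi^j$ for $j\le r$ and $\varepsilon_j=Y\xi^{j+1}$ for $j>r$. For each $\sigma\in\{\pm1\}^\nu$, choose an integer array $\eta$ with entries $O(\varepsilon_\nu)$, uniformly in $\xi$, such that $\langle f_j,\eta\rangle=\sigma_j\varepsilon_j$ for all $j$. To do so, set the first $\ell-1$ entries of the first row to zero. The equations then determine all partial row sums.

The alphabet has a blank of cost $0$. For each item $(a,i)$ and each $(x,y)\in\mathcal A_{a,i}$, it has a symbol of cost

$$\Theta(r+1)^i+Y\xi^{\nu+2}x+\xi^{r+1}y+\eta_{a,i},\qquad\text{where }\Theta=XY\xi^{\nu+3}.$$

These costs are positive and $O(XY)$. Set $E=\Theta\sum_{i=1}^\ell(r+1)^i$.

Let $Z(\sigma)$ count the codewords that contain exactly one symbol of each item, with blanks elsewhere. If every symbol of item $(a,i)$ is replaced by $z_{a,i}$ copies, the total number of codewords is a polynomial of degree at most $n$ in the $z_{a,i}$. Its coefficient of $\prod z_{a,i}$ is $Z(\sigma)$. Interpolation over $0\le z_{a,i}\le n$ thus obtains $Z(\sigma)$ from $O(1)$ instances.

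*Step 3: the alternating sum.* A word with one symbol of each item consists of a selection $(x,y)$ and a *placement* of the items in distinct positions. Consider a window whose set of items is $S$. If $S$ is not a transversal, uniqueness of base-$(r+1)$ expansions shows that the multiples of $\Theta$ decide whether the window is satisfied. If $S$ is a transversal of level $j$, its cost minus $E$ is

$$Y\xi^{\nu+2}\langle S,x\rangle+\xi^{r+1}\langle S,y\rangle+\sum_{j'\le j}c_{j'}\sigma_{j'}\varepsilon_{j'}. \tag{11}$$

Call such a window *critical* if $\langle S,x\rangle=0$ and, in case $j\le r$, also $\langle S,y\rangle=0$. For a critical window, the term $c_j\sigma_j\varepsilon_j$ dominates (11), so the window is satisfied exactly when $\sigma_j$ is the sign of $S$. For any other transversal, one of the first two terms dominates. Hence only critical windows depend on $\sigma$.

Now consider

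$$\Sigma=\sum_\sigma\sigma_1\cdots\sigma_\nu\,Z(\sigma).$$

A word with no critical window of some level $j$ contributes zero, as flipping $\sigma_j$ shows. Otherwise its $\nu$ windows are critical and have distinct levels. The word is then a codeword for exactly one $\sigma$, and it contributes the product of the signs of its windows.

Call a placement *regular* if its windows are transversals of distinct levels. The windows of a regular placement include all the rows, and they span the same space as $f_1,\dots,f_\nu$. They are therefore all critical exactly when $x$ is orthogonal to every $f_j$ and $y$ has zero row sums. This says that the selection is consistent.

Thus $\Sigma$ is $\kappa$ times the number of consistent selections, where the constant $\kappa$ is the sum of the sign products of the regular placements. It remains to show that $\kappa\ne0$.

*Step 4: $\kappa$ is positive.* Place the items row by row at positions $1,J+1,2J+1,\dots$. Since $(\ell-1)J<L\le\ell J$, the windows are the rows and the vectors $e_a\otimes\mathbf 1+\alpha_a\otimes\omega_i$. This placement is regular. We show that every regular placement has sign product $+1$.

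The windows of a regular placement cover all $r\ell=\ell+\nu-1$ items. Consecutive windows are distinct sets of size $\ell$, so each step brings in at least one new item, and hence exactly one. The windows are therefore the runs of $\ell$ consecutive items, and the item that enters lies in the same column as the item that leaves. Every row is such a run. So the rows appear one after another, all with their columns in the same order $\pi$.

Work modulo the rows, and put $\omega_i^\pi=e_{\pi(1)}+\dots+e_{\pi(i)}$. If row $a'$ follows row $a$, the windows that straddle them are $(e_{a'}-e_a)\otimes\omega_i^\pi$ for $1\le i<\ell$. Suppose that $|a-a'|\ge2$. Then $e_{a'}-e_a$ involves vectors $\alpha$ of both odd and even index. For such a window to have level at most $2r-1$, the vector $\omega_i^\pi$ would have to be a multiple of both $\omega_1$ and $\omega_2$ modulo $\mathbf 1$. This is impossible, since $\ell\ge3$.

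It follows that the window of level $r+a$ straddles rows $a$ and $a+1$, for each $1\le a<r$. So the rows appear in increasing or in decreasing order. The windows between rows $a$ and $a+1$ are then $\pm\alpha_a\otimes\omega_i^\pi$, with one choice of $\pm$ for the whole placement. Their signs depend on $a$ only through the relative order of $\alpha_a\otimes\omega_1,\dots,\alpha_a\otimes\omega_k$ in our list, that is, only through the parity of $a$. Each parity occurs $(r-1)/2$ times, which is even, and the rows have sign $+1$. Hence the sign product is $+1$, and $\kappa\ge1$. ∎

### B. The Optimal Exponent

SETH [12], together with the sparsification lemma [13], implies the following. For every $\delta>0$ there is a $\theta$ such that satisfiability of CNF formulas with $v$ variables and at most $\theta v$ clauses cannot be decided in time $O(2^{(1-\delta)v})$. Our reduction splits the variables into groups, following Williams [14].

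**Theorem 2.** *Fix $L>2J$ and let $\ell=\lceil L/J\rceil$.*

*(a) Instances of range $K$ and length $n$ can be solved in $n^2K^{\ell-1}(\log nK)^{O(1)}$ bit operations.*

*(b) Assume SETH. For every $\epsilon>0$ there is a fixed length $n$ such that instances of range $K$ and length $n$ cannot be solved in time $O(K^{\ell-1-\epsilon})$.*

*Proof.* (a) Write $L=kJ+\rho$ with $1\le\rho\le J$. Let $\phi(z)$ be the sum of $z^{\text{cost}}$ over the symbols. For $j\ge k$, let $V_j(w_1,\dots,w_k)$ count the sequences of $j$ subblocks that satisfy the first $j-k$ windows and whose last $k$ subblocks have costs $w_1,\dots,w_k$. The entries of $V_k$ are products of coefficients of $\phi^J$.

The next window consists of these $k$ subblocks and $\rho$ further symbols. For fixed $w_2,\dots,w_k$, compute

$$U(y)=\big([z^y]\phi^\rho\big)\sum_{w_1\ge E-y-w_2-\dots-w_k}V_j(w_1,\dots,w_k)$$

for all $y$ by suffix sums. Convolving $U$ with the coefficients of $\phi^{J-\rho}$ gives $V_{j+1}(w_2,\dots,w_k,\cdot)$. At the last window, add up all the values $U(y)$ instead. Each of the $O(n)$ steps uses $O(K^{k-1})$ fast convolutions of length $O(K)$ on integers of $O(n\log K)$ bits.

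(b) We may assume that $\epsilon<1$. Put $\delta=\epsilon/(3k)$ and take the corresponding $\theta$. Choose $r\ge5$ with $r\equiv1\pmod4$ and $k\theta(\log_2\ell)/r\le\delta$. Let $n=L+(r-1)\ell J$.

Take a formula with $v$ variables and at most $\theta v$ clauses. Split the variables into $k$ groups and the clauses into $r$ batches, as evenly as possible. Set $X=k2^{\lceil v/k\rceil}$ and $Y=\ell^{\lceil\theta v/r\rceil}$. In row $a$, an integer $y$ will have one base-$\ell$ digit for each clause of batch $a$.

* For $i\le k$, the set $\mathcal A_{a,i}$ has one pair $(x,y)$ for each assignment to group $i$. The integer $x$ is that assignment read in binary. A digit of $y$ is $1$ if the assignment satisfies the corresponding clause, and $0$ otherwise.
* The set $\mathcal A_{a,\ell}$ consists of all pairs $(-x,-y)$ such that $0\le x\le X$ and all the digits of $y$ are nonzero.

Adding $k=\ell-1$ digits from $\{0,1\}$ causes no carry in base $\ell$. So row $a$ can be completed to sum to $(0,0)$ exactly when its partial assignments together satisfy batch $a$, and the completion is unique. Consistency forces every row to use the same assignment. Consistent selections therefore correspond bijectively to satisfying assignments.

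By Lemma 5, they can be counted from $O(1)$ instances of length $n$ and range $K=O(2^{v/k}\ell^{\theta v/r})$. An algorithm with running time $O(K^{k-\epsilon})$ would decide the formula in time

$$2^{(1-\epsilon/k+\delta)v}\,v^{O(1)}=O\big(2^{(1-\delta)v}\big).$$

This includes the time to build the instances, since $k-\epsilon>1$. It contradicts SETH. ∎

*Remark:* Apply part (b) with window $\ell$ and skip $1$. Replace a symbol of cost $w$ by $1^w0^{K-w}$, followed by a $K$-bit word of weight one that identifies the symbol. This gives binary $(\ell J,J,E+\ell)$-SSW sequences with $J=2K$ whose subblocks come from an inner code. So under SETH, for $\ell\ge3$, no counting method that accepts an arbitrary subblock weight enumerator improves on the exponent $\ell-1$ of $J$.

## V. Conclusion

We proved two lower bounds that match the exponent of the refined enumeration in [1]. For binary codes with fixed $\ell$ and $W\in\{t,L-t\}$, we found the least size of an enumerating matrix to within a factor $1+o(1)$, for all but $O(t^{2\ell-1})$ skip lengths. When $W=t$, the same size is needed by any rational matrix that gives the capacity through an eigenvalue. For general integer costs and fixed $L>2J$, the exponent $\lceil L/J\rceil-1$ of exact counting is optimal under SETH.

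One regime remains open. The exceptional set in Theorem 1 could contain every $J$ comparable to $t$, and Theorem 2 does not apply when all $2^J$ binary subblocks are allowed. A method with a smaller exponent for that regime is therefore not excluded, but under SETH it would have to use the special form of the binomial weight enumerator.
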